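\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\un}[1]{\underline{#1}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\co}{\operatorname{co}}
\newcommand{\pf}{\noindent{\bf Proof:}\;}
\newcommand{\epf}{$\qquad\Box$\par\medskip}

\title{An Exact Description of the Gradient Navigation Laws that a Memoryless Single-Sensor Robot Can Reproduce in Dynamic Environmental Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A speed-limited robot in $\br^n$ measures, without noise, the value of an unknown field at its location. Its velocity may depend only on this value and on time. We consider feedback laws that also use the first derivatives of the field, and determine which of them the robot can reproduce to any accuracy, in real time and away from critical points. They are exactly the laws whose induced growth rate of the measurement obeys one monotonicity condition. In steady fields the condition is void, and every continuous law using finitely many derivatives can be reproduced away from critical points. We also give one controller whose total loss relative to steepest ascent is finite in every $C^2$ dynamic field with polynomially bounded first and second derivatives. The gains grow with the required accuracy.
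\end{abstract}

\section{Introduction}

Navigation in an environmental field is easy to design when the derivatives of the field are known. The robot may then climb the gradient at full speed, follow an isoline, or take the Newton direction. A robot with one point-wise sensor has none of these derivatives. If its controller is also \emph{reactive}, i.e., a function of time and of the current reading only, it cannot even compare two readings. This paper asks how much of the derivative-based behavior remains available under these restrictions and the same speed limit.

The best known partial answer is Lie bracket approximation \cite{Du13,SK14,Su18,AP24}, which reproduces gradient flows by oscillatory feedback of the measured value. The amplitude of the oscillations grows as the approximation is refined, so under a fixed speed limit the reproduced flow has to be slowed down. Newton-type seekers \cite{GKN12,La19} use auxiliary dynamic states. Exact tracking of a moving optimum is obtained in \cite{YDK24}, with a filter state and without a prescribed speed limit. Sliding mode seekers \cite{KU74,Dr95,Am26} lock the measurement to a ramp, so that it grows at a rate selected in advance.

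Our starting point is the law of Matveev, Hoy, and Savkin \cite{MHS15}. They steer a planar robot at constant speed with the heading $\mu[d(t)-\nu t-d_\ast]$, where $d(t)$ is the reading. They prove that, for suitable $\nu$ and $\mu$, this reactive law reaches and keeps a vicinity of the maximizer of a dynamic field whose isolines are slower than the robot. In a linear field with a feasible $\nu$, the reading locks to the ramp, and the velocity settles at a function of the unknown gradient. So one particular gradient feedback is executed without memory and at full speed. Its growth rate is $\nu$, however, and $\nu$ must be tuned to the least favorable part of the field.

We find all gradient feedbacks that can be executed in this way. The results hold in any dimension.
\begin{enumerate}[{\bf 1)}]
\item Away from critical points, a continuous law $v=F(t,D,\nabla D,D'_t)$ can be reproduced to any accuracy by reactive controllers with the same speed limit if and only if the rate $D'_t+\spr{\nabla D}{F}$ is monotone. This means that a field in which every velocity raises the reading at least as fast must be assigned at least as large a rate (Theorem~\ref{th.dyn}).
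\item In steady fields, again away from critical points, every continuous law that uses finitely many derivatives can be reproduced (Theorem~\ref{th.steady}). For $n\ge2$, Newton's law can be reproduced in steady fields but not in dynamic ones.
\item One smooth reactive controller, with nothing to tune, loses only a finite total amount of growth relative to steepest ascent. This holds in every $C^2$ field whose first and second derivatives grow at most polynomially (Theorem~\ref{th.univ}).
\end{enumerate}
As an application, an explicit reactive controller pursues a slower target from range-only data arbitrarily close to the best rate that can be guaranteed with full information.

The use of a periodic family of ramps as barriers for the reading comes from \cite{Dr95,MHS15}; see also \cite[Prop.~1]{Am26}. The new device is a superposition of ramps with many slopes, run by a clock that hurries through their crossings. It selects the fastest of several behaviors without measuring any rate. We combine it with standard fast time sharing \cite{Wa72} and with the two-point argument from the lattice proof of the Stone--Weierstrass theorem \cite{St48}. Mathematically, we solve an inverse problem in the homogenization of scalar ODEs. For the direct problem, where the role of the comparison principle is well known, see \cite{IM10,Ni25}.

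The theorems describe what is possible in principle. Accuracy is paid for by high gain and fast time variation, and measurement noise is not treated. For laws that use second or higher derivatives in \emph{dynamic} fields, we prove only a necessary condition.

Section~\ref{sec.setup} states the problem and the basic controller, and Section~\ref{sec.lin} treats linear fields. The main results are in Section~\ref{sec.main}, examples are in Section~\ref{sec.ex}, and the remaining proofs are in Section~\ref{sec.pr}.

\section{Problem Setup and the Basic Control Algorithm}\label{sec.setup}

We scale the speed limit to $1$ and let $B$ be the closed Euclidean unit ball of $\br^n$, $n\ge1$. The robot moves in an unknown field $D(t,r)\in\br$ according to
\begin{equation}\label{model}
\dot r=v\in B,\qquad d(t):=D[t,r(t)].
\end{equation}
A \emph{reactive controller} is a feedback $v=K[t,d(t)]$ with a locally Lipschitz map $K:\br^2\to B$.

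The pair $z=(p,q):=(\nabla D,D'_t)$ is called the \emph{slope} of the field. We put
\[
z[u]:=q+\spr{p}{u},\qquad \ov z:=q+\|p\|,\qquad \un z:=q-\|p\|,\qquad |z|:=|q|+\|p\|.
\]
Thus $\dot d=z[v]$, and $[\un z,\ov z]$ is the range of feasible growth rates. Slopes $z=(p,q)$ and $\zeta=(p',q')$ are ordered by
\begin{equation}\label{order}
z\preceq\zeta\quad\Longleftrightarrow\quad z[u]\le\zeta[u]\ \ \forall u\in B\quad\Longleftrightarrow\quad q'-q\ge\|p'-p\|.
\end{equation}
A function $R$ of the slope is \emph{monotone} if $z\preceq\zeta$ implies $R(z)\le R(\zeta)$. The functions $q$, $\ov z$, and $\un z$ are monotone. Distinct slopes with $q=0$ are never comparable.

Now we describe the basic controller. Its parameters are an integer $m\ge1$ and reals $M\ge\ve>0$, $\mu>0$. Let $|x|_\bz$ be the distance from $x$ to the nearest integer, and let
\[
\delta:=\frac{\ve}{2m},\qquad N:=\Big\lceil\frac{2M}{\delta}\Big\rceil+m,\qquad a:=\frac{\ve}{12MN},\qquad
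E:=\bigcup_{l=1}^N\{\sigma\in\br:|l\sigma|_\bz<a\}.
\]
The \emph{clock} $\sigma(t)$ is the continuous piecewise linear function with $\sigma(0)=0$ that grows at the rate $2M$ while it is in $E$ and at the rate $\delta$ otherwise. It generates $N$ reference signals, each surrounded by a narrow bump:
\[
b_l(t):=Mt-l\sigma(t),\qquad \beta_l(t,y):=\psi\big(|y-b_l(t)|_\bz/a\big),\qquad \psi(s):=\min\{1,\max\{0,2-4s\}\}.
\]
Let $\Delta\subset\br^m$ be the probability simplex, with vertices $e_1,\dots,e_m$, and let $i(l)\in\{1,\dots,m\}$ be congruent to $l$ modulo $m$. The \emph{comb} is the map
\begin{equation}\label{comb}
\kappa:=\frac{\sum_l\beta_le_{i(l)}+\max\{0,1-\sum_l\beta_l\}\,e_1}{\max\{1,\sum_l\beta_l\}}:\ \br^2\to\Delta .
\end{equation}
It is globally Lipschitz. It is also doubly periodic, with periods $(0,1)$ and $(\tau,M\tau)$, where $\tau$ is the time the clock takes to advance by $1$. The controller is
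\begin{equation}\label{law}
K(t,d)=\sum_{i=1}^m\kappa_i(\mu t,\mu d)\,u_i,
\end{equation}
where $m$ and the unit vectors $u_i$ are chosen so that $\max_i\spr{p}{u_i}\ge\|p\|-\ve$ whenever $\|p\|\le M$.

\section{Sample Behavior in Linear Fields}\label{sec.lin}

In a linear field $D=D_0+qt+\spr pr$ the slope is constant, and the reading obeys the scalar equation $\dot d=z[K(t,d)]$. We first show that under the comb, the reading grows almost as fast as under the best of the $m$ options, however poor the other options are.

\begin{lemma}\label{lem.comb}
Let $y(\cdot)$ be $M$-Lipschitz on $[s,t]$, and let $c\le M$ and $i\in\{1,\dots,m\}$. Suppose that $\dot y\ge c$ at almost all times when $\kappa_i(\cdot,y(\cdot))=1$. Then
\[
y(t)-y(s)\ge(c-\ve)(t-s)-N-1 .
\]
\end{lemma}
\pf We may assume that $c\ge-M$. Let $l\ge1$ be the least integer with $i(l)=i$ and $l\delta\ge M-c$. Then $l\delta\le M-c+\ve/2$ and $l\le N$. Choose $\nu\in\bz$ so that $x:=y-b_l-\nu$ satisfies $0\le x(s)<1$.

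We claim that $\dot x\ge0$ at almost all times when $|x|\le a/4$. If $\sigma\in E$, then $\dot b_l=M-2Ml\le-M\le\dot y$. If $\sigma\notin E$, then $|b_l-b_{l'}|_\bz\ge a$ for all $l'\ne l$. Hence $\beta_l=1$, the other bumps vanish, and $\kappa_i=1$. This gives $\dot y\ge c\ge M-l\delta=\dot b_l$.

It follows that $x\ge0$ on $[s,t]$, and so
\[
y(t)-y(s)\ge b_l(t)-b_l(s)-1\ge M(t-s)-l\Big(\frac{t-s}{\tau}+1\Big)-1 .
\]
The measure of $E\cap[0,1]$ is at most $2aN=\ve/(6M)$, whence $\tau\ge[1-\ve/(6M)]/\delta$. Therefore
$l/\tau\le(M-c+\ve/2)\,[1+\ve/(5M)]\le M-c+\ve$. \epf

Thus in every linear field with $|z|\le M$, the controller \eqref{law} yields a long-run growth rate of at least $\ov z-2\ve$. The next theorem lists all the other mean behaviors that are possible.

\begin{theorem}\label{th.lin}
Let $P$ be a compact set of slopes with $p\neq0$, and let $F:P\to B$ be continuous. The following are equivalent:
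\begin{enumerate}[{\bf i)}]
\item For every $\ve>0$, there are a reactive controller and $T>0$ such that in every linear field with a slope $z\in P$, the mean velocity of every closed-loop trajectory over every time interval of length $T$ is within $\ve$ of $F(z)$;
\item The function $R(z):=z[F(z)]$ is monotone on $P$.
\end{enumerate}
\end{theorem}
The proof is given in Section~\ref{sec.pr}.

\section{Realizable Laws in Generic Fields}\label{sec.main}

\subsection{Basic Notations and Assumptions}

Fix $k\ge1$. The \emph{jet} $J(t,r)$ is the list formed by $t$ and by all partial derivatives of $D$ of orders $0,\dots,k$ at $(t,r)$. For $k=1$, the jet is $(t,d,z)$. A \emph{law of order $k$} is a continuous map $F:\Omega\to B$, where $\Omega$ is a set of jets with $p\ne0$. Its \emph{rate} is $z[F(J)]$. A field is \emph{$L$-regular} if it is $C^{k+1}$-smooth and all its partial derivatives of orders $0,\dots,k+1$ are bounded by $L$ in absolute value.

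\begin{definition}\label{def.real}
A law $F$ is \emph{realizable in dynamic fields} if for every compact $Q\subset\Omega$ and all $L,\ve>0$, there is a $C^\infty$ reactive controller such that
\begin{equation}\label{real}
\Big\|r(t_1)-r(t_0)-\int_{t_0}^{t_1}F\big(J[t,r(t)]\big)\,dt\Big\|\le\ve
\end{equation}
for every $L$-regular field, every closed-loop trajectory, and every interval $[t_0,t_1]$ on which $J[t,r(t)]\in Q$. If this is required only for fields independent of $t$, the law is \emph{realizable in steady fields}.
\end{definition}

One controller thus serves all the fields and initial locations in question, and time is not rescaled. Every $C^{k+1}$ field coincides on a given bounded set with an $L$-regular one for some $L$. If $\Omega$ is open and $F$ is locally Lipschitz, then \eqref{real} and Gronwall's inequality show that the closed-loop trajectories approximate the solutions of $\dot r=F$ uniformly on compact subintervals of their intervals of existence.

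\subsection{Main Theoretical Results}

\begin{theorem}\label{th.dyn}
\begin{enumerate}[{\bf i)}]
\item Let $Z$ be any set of slopes with $p\ne0$. A law $F:\br^2\times Z\to B$ of order $1$ is realizable in dynamic fields if and only if, for all $t$ and $d$, its rate
\[
(p,q)\in Z\ \mapsto\ q+\spr{p}{F(t,d,p,q)}
\]
is monotone with respect to the order \eqref{order}.
\item Suppose that a law of any order is defined on an open set $\Omega$ and is realizable in dynamic fields. Then its rate is the same at any two jets from $\Omega$ with common $(t,d,z)$.
\end{enumerate}
\end{theorem}

For steady fields, both restrictions disappear.

\begin{theorem}\label{th.steady}
Every law of any finite order is realizable in steady fields.
\end{theorem}

The largest monotone rate is $\ov z$, which is the rate of steepest ascent. For this rate, one controller suffices on the infinite horizon, and critical points need not be excluded.

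\begin{theorem}\label{th.univ}
There is a $C^\infty$ reactive controller $K_\ast$, depending only on $n$, with the following property. In every $C^2$ field whose first and second derivatives grow at most polynomially in $(t,r)$, every closed-loop trajectory satisfies
\begin{equation}\label{loss}
\int_0^\infty\big(D'_t+\|\nabla D\|-\dot d\,\big)\,dt<\infty .
\end{equation}
\end{theorem}

The integrand is evaluated along the trajectory. It is the nonnegative gap between the largest growth rate available at the current location and the actual one.

\section{Illustrative Examples}\label{sec.ex}

\subsection{Gradient and Newton Laws}

Let $F=F(p)$ be defined for $p\in\Pi\subset\br^n\setminus\{0\}$, and let $Z=\Pi\times\br$. By Theorem~\ref{th.dyn}, this law is realizable in dynamic fields if and only if $p\mapsto\spr{p}{F(p)}$ is $1$-Lipschitz on $\Pi$. This holds for $F=p/\|p\|$. In the plane, it also holds for motion at full speed at any fixed angle to the gradient.

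For the proportional law $F=\lambda p$ on $0<\|p\|\le\rho$, where $\lambda>0$, the condition reads $\lambda\rho\le1/2$. So this law may use at most half of the speed limit in dynamic fields, whereas it may use all of it in steady ones.

Let $n\ge2$, and consider Newton's law $F=-(D'')^{-1}p/\|(D'')^{-1}p\|$ on the jets with $p\neq0$ and a negative definite spatial Hessian $D''$. It is realizable in steady fields by Theorem~\ref{th.steady}. Its rate depends on $D''$, so it is not realizable in dynamic fields by ii) of Theorem~\ref{th.dyn}.

\subsection{Exact Tracking of a Moving Maximum}

\begin{proposition}
Let the field be as in Theorem~{\rm\ref{th.univ}}, and let $\gamma(t):=\max_rD(t,r)$ exist and be locally Lipschitz. Suppose that for every $\eta>0$ there is $\alpha>0$ such that, for almost all $t\geq0$,
\[
D(t,r)\le\gamma(t)-\eta\ \Longrightarrow\ D'_t+\|\nabla D\|\ge\dot\gamma(t)+\alpha .
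\]
Then under $K_\ast$, we have $\gamma(t)-d(t)\to0$ as $t\to\infty$ for every initial location.
\end{proposition}
\pf Let $\ell$ be the integrand in \eqref{loss}, and let $g:=\gamma-d\ge0$. While $g\ge\eta$, we have $\dot g\le-\alpha+\ell$. Hence $g(s)<\eta$ for some arbitrarily large $s$, and after any such $s$ we have $g\le\eta+\int_s^\infty\ell\,dt$. So $\limsup g\le\eta$. \epf

An example is $D=-c\|r-r^0(t)\|^2$, where $c>0$ and $r^0$ is $C^2$ with bounded acceleration and $\sup\|\dot r^0\|<1$. The controller needs neither $c$ nor these bounds.

\subsection{Nearly Time-Optimal Pursuit from Range-Only Measurements}

\begin{proposition}
Let $D=-\|r-r^0(t)\|$, where $r^0(\cdot)$ is $v_0$-Lipschitz, and let $0<\eta<1-v_0$. Under the controller \eqref{law} with $M=2$, $\ve=\eta/5$, and $\mu\ge100(N+1)/\eta^3$, the distance $\varrho(t):=\|r(t)-r^0(t)\|$ obeys
\[
\varrho(t)\le\max\{\varrho(0)-(1-v_0-\eta)t,\ 0\}+\eta\qquad\forall t\ge0 .
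\]
\end{proposition}
\pf Let $\varrho\ge\eta/2$ on $[s,t]$. There $p:=(r^0-r)/\varrho$ is $(4/\eta)$-Lipschitz, and $\dot d\ge z[v]$ for $z:=(p,-v_0)$. Lemma~\ref{lem.var} below gives
$\varrho(t)\le\varrho(s)-(1-v_0-\eta)(t-s)+\eta/2$.
If $\varrho(t)>\eta/2$, we take the longest such interval ending at $t$. Then either $s=0$ or $\varrho(s)=\eta/2$. \epf

A target that flees along the initial line of sight keeps $\varrho(t)\ge\varrho(0)-(1-v_0)t$ against any pursuer. So the closing rate is within $\eta$ of the best one that can be guaranteed with full information. For fixed $n$, the parameters $m$, $N$, $1/a$, and $\mu$ can be taken polynomial in $1/\eta$.

\section{Proofs of Theorems~\ref{th.lin} and \ref{th.dyn}--\ref{th.univ}}\label{sec.pr}

We first fix a compact set $P$ of slopes with $p\ne0$ and build complicated mean behaviors from simple ones. The intermediate behaviors are ambiguous at some slopes, so we treat them as set-valued maps.

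A \emph{rule} is a map $\Gamma$ with a closed graph that assigns a nonempty convex set $\Gamma(z)\subset B$ to each $z\in P$. Its lower and upper rates
\[
\Gamma^-(z):=\min_{u\in\Gamma(z)}z[u],\qquad\Gamma^+(z):=\max_{u\in\Gamma(z)}z[u]
\]
are lower and upper semicontinuous, respectively.

A rule is \emph{attainable} if for every $\ve>0$, there are a globally Lipschitz map $A:\br^2\to B$ and $T>0$ with the following property. Whenever $z\in P$ and $y$ solves $\dot y=z[A(t,y)]$ on an interval of length $T$, the mean $\ov u$ of $A[t,y(t)]$ over this interval is such that $(z,\ov u)$ is within $\ve$ of the graph of $\Gamma$. We then say that $A$ has \emph{accuracy} $\ve$ and \emph{window} $T$. Every constant $u\in B$ is an attainable rule. A rule is also attainable if every neighborhood of its graph contains the graph of an attainable rule.

Two observations will be used. First, by Gronwall's inequality, there is a \emph{tolerance} $\eta>0$ such that the mean changes by at most $\ve$ if $z$ is replaced by a continuous signal $z(t)$ with $|z(t)-z|\le\eta$. Second, the map $A(t/h,y/h)$ has the window $hT$ and the same accuracy and tolerance. So the window can be made as short as we wish.

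The first lemma shows that attainable rules can share time in varying proportions.

\begin{lemma}\label{lem.mix}
Let $\Gamma_1,\dots,\Gamma_m$ be attainable. There are globally Lipschitz maps $X_j:\br^2\times\Delta\to B$, $j\ge1$, with the following property. Let $s_j\in\br$, let the signals $z_j:[0,T]\to P$ and $\omega^j:[0,T]\to\Delta$ have a common Lipschitz constant, and let
\[
\dot y_j=z_j(t)[u_j(t)],\qquad u_j(t)=X_j[s_j+t,y_j(t),\omega^j(t)] .
\]
Suppose that along a subsequence, $z_j\to z$ and $\omega^j\to\omega$ uniformly and $u_j\to u$ weakly in $L^2$. Then
\[
u(t)\in\sum_i\omega_i(t)\,\Gamma_i(z(t))\qquad\text{for almost all }t .
\]
\end{lemma}
\pf For $\Gamma_i$, take a map $A_{ji}$ with accuracy $1/j$, tolerance $\eta_{ji}$, and window at most $\min\{j^{-3},\eta_{ji}/j\}$. Let $\chi_{ji}(s,\omega)$ be the mean over $[s-1/j,s+1/j]$ of the indicator function of
\[
[\omega_1+\dots+\omega_{i-1},\ \omega_1+\dots+\omega_i)+\bz .
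\]
These functions are Lipschitz and nonnegative, and $\sum_i\chi_{ji}=1$. We put
\[
X_j(t,y,\omega):=\sum_i\chi_{ji}(j^2t,\omega)A_{ji}(t,y).
\]

Consider a cycle, i.e., a time interval over which $j^2(s_j+t)$ runs between consecutive integers. On it, $\omega^j$ varies by $O(j^{-2})$. Hence the cycle splits, up to a part of relative length $O(1/j)$, into windows of the maps $A_{ji}$ on which $\chi_{ji}=1$. The windows of $A_{ji}$ fill the fraction $\omega_i^j+O(1/j)$ of the cycle. Once $j$ exceeds the common Lipschitz constant, $z_j$ varies by at most $\eta_{ji}$ on such a window. So the pair formed by a value of $z_j$ on the window and the mean of $u_j$ over it is within $2/j$ of the graph of $\Gamma_i$.

Fix $t_\ast\in(0,T)$ and $\ve>0$, and let $C:=\sum_i\omega_i(t_\ast)\Gamma_i(z(t_\ast))$. This set is convex and compact. Since the graphs are closed, $t_\ast$ has a neighborhood $U$ such that, for all large $j$ in the subsequence, $\|\omega^j-\omega(t_\ast)\|\le\ve$ on $U$ and the means over the windows of $A_{ji}$ in $U$ lie in $\Gamma_i(z(t_\ast))+\ve B$. The mean of $u_j$ over each cycle in $U$ is then within $O(\ve+1/j)$ of $C$. In the limit, the mean of $u$ over any subinterval of $U$ is within $O(\ve)$ of $C$. Thus $u(t_\ast)\in C$ whenever $t_\ast$ is a Lebesgue point of $u$. \epf

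This permits us to use attainable rules inside a controller as if they were constant velocities. Given rules $\Gamma_1,\dots,\Gamma_m$ and a map $\kappa:\br^2\to\Delta$, a \emph{$\kappa$-motion} with the slope $z\in P$ is a pair formed by an absolutely continuous $y$ and a measurable $u$ such that, almost everywhere,
\[
\dot y=z[u(t)],\qquad u(t)\in\sum_i\kappa_i[t,y(t)]\,\Gamma_i(z).
\]

\begin{lemma}\label{lem.sub}
Let $\Gamma_1,\dots,\Gamma_m$ be attainable, and let $\Gamma$ be a rule. Suppose that there are Lipschitz doubly periodic maps $\kappa^j:\br^2\to\Delta$ and times $T_j>0$ with the following property. Whenever $\ov u_j$ is the mean of $u$ over an interval of length $T_j$ in a $\kappa^j$-motion with the slope $z_j$, all limit points of $(z_j,\ov u_j)$ lie in the graph of $\Gamma$. Then $\Gamma$ is attainable.
\end{lemma}
\pf Let $\ve>0$. By compactness, there is an index for which all such pairs are within $\ve$ of the graph. Let $\kappa$ and $T$ correspond to this index. We claim that for some $j$, the map $X_j[t,y,\kappa(t,y)]$ has accuracy $2\ve$ and window $T$.

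Otherwise, for every $j$ there is a solution that violates this, with a slope $z_j$ and a starting time $s_j$. Let $y_j(t)$ and $u_j(t)$ be its state and control at time $s_j+t$. Along a subsequence, $z_j\to z$, $u_j\to u$ weakly, and $(s_j,y_j(0))$ converges to some $(s,y_0)$ modulo the period lattice of $\kappa$. The weights $\kappa[s_j+t,y_j(t)]$ have a common Lipschitz constant. They converge uniformly to $\kappa[s+t,y(t)]$, where $y(t):=y_0+\int_0^tz[u]\,dt'$. By Lemma~\ref{lem.mix}, the limit is a $\kappa$-motion that starts at time $s$. Its pair $(z,\ov u)$ is at a distance of at least $2\ve$ from the graph, which is a contradiction. \epf

We need three operations on rules besides convex combinations. The first two are
\begin{align*}
\Big(\bigvee_i\Gamma_i\Big)(z)&:=\Big\{u\in\co\bigcup_i\Gamma_i(z):\ z[u]\ge\max_i\Gamma_i^-(z)\Big\},\\
\Big(\bigwedge_i\Gamma_i\Big)(z)&:=\Big\{u\in\co\bigcup_i\Gamma_i(z):\ z[u]\le\min_i\Gamma_i^+(z)\Big\},
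\end{align*}
where the index set is finite and $\co$ is the convex hull. All rates of the first lie in $[\max_i\Gamma_i^-,\max_i\Gamma_i^+]$, and all rates of the second lie in $[\min_i\Gamma_i^-,\min_i\Gamma_i^+]$.

The third operation depends on $c\in\br$. Call a rule $\Gamma$ \emph{fast} at $z$ if $\Gamma^-(z)>c$, and \emph{slow} at $z$ if $\Gamma^+(z)<c$. Both conditions are open in $z$. The \emph{gate} $[\Gamma_1|\Gamma_2]_c(z)$ is the set of all $u\in\co[\Gamma_1(z)\cup\Gamma_2(z)]$ such that
\begin{itemize}
\item $z[u]\ge c$ if at least one of the two rules is fast at $z$;
\item $z[u]\le c$ if at least one of them is slow at $z$;
\item $u\in\Gamma_1(z)$ if both are fast or both are slow at $z$.
\end{itemize}

\begin{lemma}\label{lem.op}
Convex combinations with constant coefficients, $\bigvee$, $\bigwedge$, and gates transform attainable rules into attainable rules.
\end{lemma}
\pf In all cases the values are convex. The graphs are closed because $\Gamma_i^\pm$ are semicontinuous. The values of $\bigvee$, $\bigwedge$, and a gate contain one of the sets $\Gamma_i(z)$, except for a gate with one fast and one slow rule. In that case they contain a convex combination with the rate $c$. So the results are rules, and it remains to apply Lemma~\ref{lem.sub}. We put $M:=\max_P|z|$.

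For a convex combination, take $\kappa^j$ constant and $T_j=1$.

For $\bigvee$, let $\kappa^j$ be the comb \eqref{comb} with $\ve=M/j$, and let $T_j=j(N+1)$. Then $\ov u_j\in\co\bigcup_i\Gamma_i(z_j)$. Lemma~\ref{lem.comb} gives $z_j[\ov u_j]\ge\Gamma_i^-(z_j)-(M+1)/j$ for every $i$, and we pass to the limit by lower semicontinuity. For $\bigwedge$, use $\kappa^j(t,-y)$ and apply Lemma~\ref{lem.comb} to $-y$.

For a gate, take $j\ge2$ and
\[
\kappa_2^j:=\psi(j|y-ct|_\bz),\qquad\kappa_1^j:=1-\kappa_2^j,\qquad T_j:=j .
\]
Let $(z_j,\ov u_j)\to(z,u)$ along a subsequence. Clearly $u\in\co[\Gamma_1(z)\cup\Gamma_2(z)]$. As a function of $x:=y-ct$, each $\kappa_i^j$ equals $1$ on a $1$-periodic family of nondegenerate intervals.

If $\Gamma_i$ is fast at $z$, it is fast at $z_j$ for large $j$, and $x$ cannot cross these intervals downwards. So $x$ drops by at most $1$, whence $z_j[\ov u_j]\ge c-1/j$ and $z[u]\ge c$.

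If both rules are fast at $z$, then $\gamma\le\dot x\le M+|c|$ for some $\gamma>0$ and all large $j$. In time $j$, the variable $x$ then meets $O(j)$ intervals on which $\kappa_2^j>0$, and crosses each in time $O(1/j)$. Hence $\ov u_j$ is within $O(1/j)$ of $\Gamma_1(z_j)$, and $u\in\Gamma_1(z)$. The slow cases are symmetric. \epf

Gates amplify any difference between two slopes, unless the order forbids it.

\begin{lemma}\label{lem.sep}
Let $z,\zeta\in P$, $g<\ov z$, and $h>\un\zeta$. If $g<h$ or $z\not\preceq\zeta$, there is an attainable rule $\Gamma$ with $\Gamma^-(z)>g$ and $\Gamma^+(\zeta)<h$.
\end{lemma}
\pf Take $u_\pm\in B$ with $z[u_+]=\ov z$ and $\zeta[u_-]=\un\zeta$.

Let $g<h$. Pick $c\ne\un\zeta$ with $g<c<\min\{h,\ov z\}$, and put $\Gamma:=[u_-|u_+]_c$. Since $u_+$ is fast at $z$, we have $\Gamma^-(z)\ge c>g$. If $\un\zeta<c$, then $u_-$ is slow at $\zeta$, and $\Gamma^+(\zeta)\le c<h$. If $\un\zeta>c$, both constants are fast at $\zeta$, so $\Gamma(\zeta)=\{u_-\}$ and $\Gamma^+(\zeta)=\un\zeta<h$.

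Let $z\not\preceq\zeta$. Pick $v\in B$ and $c$ with $\zeta[v]<c<z[v]$, and put $\Lambda:=[u_+|v]_c$. Then $\Lambda(z)=\{u_+\}$ and $\Lambda^+(\zeta)\le c$. Now pick $c'$ with $\max\{g,c\}<c'<\ov z$, and put $\Gamma:=[u_-|\Lambda]_{c'}$. Relative to $c'$, the rule $\Lambda$ is fast at $z$, so $\Gamma^-(z)\ge c'>g$. Both $u_-$ and $\Lambda$ are slow at $\zeta$, so $\Gamma^+(\zeta)=\un\zeta<h$. \epf

Now every monotone rate can be obtained, though not yet with a prescribed velocity.

\begin{lemma}\label{lem.rate}
If $S:P\to\br$ is continuous and monotone and $\un z\le S(z)\le\ov z$, then the rule $\Gamma_S(z):=\{u\in B:z[u]=S(z)\}$ is attainable.
\end{lemma}
\pf Let $\ve>0$. For any $z,\zeta\in P$, Lemma~\ref{lem.sep} applies with $g=S(z)-\ve$ and $h=S(\zeta)+\ve$, because $z\preceq\zeta$ implies $g<h$. Let $\Gamma_{z\zeta}$ be the resulting rule.

The inequality $\Gamma_{z\zeta}^+<S+\ve$ holds in a neighborhood of $\zeta$. For fixed $z$, finitely many of these neighborhoods cover $P$. Let $\Lambda_z$ be the $\bigwedge$ of the corresponding rules. Then $\Lambda_z^+<S+\ve$ on $P$. Also $\Lambda_z^->S-\ve$ at $z$, and hence in a neighborhood of $z$. Finitely many of the latter neighborhoods cover $P$.

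The $\bigvee$ of the corresponding rules $\Lambda_z$ is attainable, and its graph lies in the compact set $\{(z,u)\in P\times B:|z[u]-S(z)|\le\ve\}$. As $\ve\to0$, these sets decrease to the graph of $\Gamma_S$. \epf

The next lemma adds the component of the velocity along the isoline, which the rate does not see.

\begin{lemma}\label{lem.vel}
If $F:P\to B$ is continuous and $R(z):=z[F(z)]$ is monotone, then the rule $z\mapsto\{F(z)\}$ is attainable.
\end{lemma}
\pf For $0<\rho<1$, the map $\rho F$ has the monotone rate $\rho R+(1-\rho)q$. So we may assume that $\|F\|\le\rho<1$, and hence $\un z<R(z)<\ov z$. Let $0<\theta<1-\rho$. It suffices to find an attainable rule whose value at each $z$ lies within $6\theta$ of $F(z)$.

{\bf 1)} We first solve the problem near a given slope $z_0=(p_0,q_0)\in P$. Put
\begin{gather*}
c:=R(z_0),\qquad u_\pm:=F(z_0)\pm\theta\frac{p_0}{\|p_0\|},\qquad
S(z):=\max\Big\{\un z,\ \min\Big\{\ov z,\ c+\frac{R(z)-c}{\theta}\Big\}\Big\},\\
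\Sigma:=(1-\theta)[u_+|u_-]_c+\theta\,\Gamma_S .
\end{gather*}
The function $S$ is monotone, so $\Sigma$ is attainable. All its values are within $3\theta$ of $F(z_0)$. Near $z_0$, the constant $u_+$ is fast and $u_-$ is slow, so the gate has the rate exactly $c$. Near $z_0$, we also have $S=c+(R-c)/\theta$. Hence $z_0$ has an open neighborhood $V$ in $P$ such that
\begin{equation}\label{local}
z\in V,\ u\in\Sigma(z)\quad\Longrightarrow\quad z[u]=R(z),\quad\|u-F(z)\|\le4\theta .
\end{equation}

{\bf 2)} We glue the local solutions by giving each a small bonus in rate where it is valid. Choose finitely many pairs $(V_i,\Sigma_i)$ from 1) such that the sets $V_i$ cover $P$. Let
\[
\varphi_i(z):=\min\{1,\operatorname{dist}(z,P\setminus V_i)\},\qquad
\varphi_\ast:=\min_P\max_i\varphi_i>0,\qquad
\lambda:=\min\{1/2,\min_P\|p\|\},
\]
where the distance is taken in the norm $|\cdot|$. If $z\preceq\zeta=(p',q')$, then $|\zeta-z|\le2(q'-q)$. Therefore $S_i:=q+\lambda\varphi_i$ is monotone, and it lies in $[\un z,\ov z]$. Pick $0<\gamma<\theta\lambda\varphi_\ast$. The function $R':=\min\{R+\gamma,\ov z\}$ is monotone and exceeds $R$ everywhere. We introduce the attainable rules
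\[
\Xi_i:=(1-\theta)\,(\Sigma_i\wedge\Gamma_{R'})+\theta\,\Gamma_{S_i},
\]
and put $R_0:=(1-\theta)R+\theta q$.

If $z\in V_i$, then $(\Sigma_i\wedge\Gamma_{R'})(z)=\Sigma_i(z)$ by \eqref{local} and $R'>R$. So every element of $\Xi_i(z)$ has the rate $R_0+\theta\lambda\varphi_i$ and is within $6\theta$ of $F(z)$. If $z\notin V_i$, then $\Xi_i^+(z)\le R_0+\gamma$.

Consequently, $\max_i\Xi_i^-(z)=R_0+\theta\lambda\max_i\varphi_i$. No element of any $\Xi_i(z)$ has a larger rate, and the rates are strictly smaller when $z\notin V_i$. Thus every element of $(\bigvee_i\Xi_i)(z)$ is a convex combination of elements of the sets $\Xi_i(z)$ with $z\in V_i$. It is therefore within $6\theta$ of $F(z)$. \epf

\noindent{\bf Proof of Theorem~\ref{th.lin}:} Claim ii) implies i) by Lemma~\ref{lem.vel} and the uniform continuity of $F$. Conversely, let i) hold and $z\preceq\zeta$. Run one controller in two linear fields with these slopes, starting from equal readings. The readings $d$ and $\hat d$ obey
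\begin{equation}\label{compare}
\dot d=z[K(t,d)],\qquad\dot{\hat d}=\zeta[K(t,\hat d)]\ge z[K(t,\hat d)] .
\end{equation}
So $d\le\hat d$ by the comparison principle for scalar equations. After time $T$, this gives $R(z)-\ve|z|\le R(\zeta)+\ve|\zeta|$. It remains to let $\ve\to0$. \epf

To pass to generic fields, we let the slope vary and let the law depend on a measured parameter.

\begin{lemma}\label{lem.par}
Let $W\subset\br^l$ be compact and $F:W\times P\to B$ continuous. Suppose that $z\mapsto z[F(w,z)]$ is monotone for every $w\in W$. For all $L,T,\ve>0$, there is a $C^\infty$ globally Lipschitz map $H:\br^2\times\br^l\to B$ such that
\begin{equation}\label{par}
\Big\|\int_I\big\{u(t)-F[w(t),z(t)]\big\}\,dt\Big\|\le\ve
\end{equation}
whenever $I$ is an interval of length at most $T$, the signals $w:I\to W$ and $z:I\to P$ are $L$-Lipschitz, and $\dot y=z(t)[u(t)]$ with $u(t)=H[t,y(t),w(t)]$.
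\end{lemma}
\pf A partition of unity provides points $w_i\in W$ and a globally Lipschitz map $\omega:\br^l\to\Delta$ such that
\[
\Big\|F(w,z)-\sum_i\omega_i(w)F(w_i,z)\Big\|\le\frac{\ve}{3T}\qquad\text{on }W\times P .
\]
The rules $\{F(w_i,\cdot)\}$ are attainable by Lemma~\ref{lem.vel}. Let $X_j$ be the maps that Lemma~\ref{lem.mix} gives for them.

For some $j$, the map $X_j[t,y,\omega(w)]$ ensures \eqref{par} with $2\ve/3$ in place of $\ve$. Indeed, suppose that every $j$ has a counterexample. Extend its signals $w_j,z_j$ as constants to an interval of length $T$, and continue the solution. After shifting the intervals to $[0,T]$, pass to a subsequence along which the original lengths converge, $w_j\to w$ and $z_j\to z$ uniformly, and $u_j\to u$ weakly. Lemma~\ref{lem.mix} gives $u=\sum_i\omega_i(w)F(w_i,z)$. So the left-hand sides of \eqref{par} tend to a limit of at most $\ve/3$, which is a contradiction.

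Finally, mollification keeps the values in $B$, does not increase the Lipschitz constant, and changes the map uniformly little. By Gronwall's inequality for $y$, with the signals $w,z$ fixed, a fine enough mollification changes the integral by at most $\ve/3$. \epf

\noindent{\bf Proof of Theorem~\ref{th.dyn}:} i) Suppose that the rate is monotone. A compact set $Q$ lies in $W\times P$ for some compact $W\subset\br^2$ and $P\subset Z$. Along any motion \eqref{model} in an $L$-regular field, the signals $w=(t,d)$ and $z$ are Lipschitz with a constant that depends only on $L$ and $n$. So Lemma~\ref{lem.par} with $y=d$ yields the required controller $K(t,d):=H[t,d,(t,d)]$.

Conversely, let $F$ be realizable, let $z\preceq\zeta$ belong to $Z$, and fix $(t_0,d_0)$. Take the two linear fields with these slopes and the value $d_0$ at $(t_0,0)$. Cut them off smoothly outside a neighborhood of $[t_0,t_0+1]\times B$, so that they become $L$-regular for some $L$. Start the robot at $r(t_0)=0$ in both fields. On $[t_0,t_0+1]$, the jets stay in a compact subset of $\br^2\times Z$ that does not depend on the controller, and $d\le\hat d$ by \eqref{compare}.

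Now let $\ve\to0$ in Definition~\ref{def.real}. By the Arzel\`a--Ascoli theorem, the two trajectories converge along a subsequence to $C^1$ solutions of $\dot r=F$. Their readings still satisfy $d\le\hat d$, with equality at $t_0$. Differentiating at $t_0$, we get $z[F(t_0,d_0,z)]\le\zeta[F(t_0,d_0,\zeta)]$.

ii) Let $J,J'\in\Omega$ have common $(t_0,d_0,z)$. Increase the entry $q$ of $J'$ by a small $h>0$ to get $J'_h\in\Omega$. Take two polynomial fields with the jets $J$ and $J'_h$ at $(t_0,0)$, and cut them off. On a small closed neighborhood of $(t_0,0)$, their jets lie in a compact subset of $\Omega$, and every slope of the first field precedes every slope of the second. The robot stays in this neighborhood for a positive time that does not depend on the controller. During this time \eqref{compare} holds with time-varying slopes. The preceding argument then shows that the rate at $J$ does not exceed the rate at $J'_h$. It remains to let $h\to0$ and then to interchange $J$ and $J'$. \epf

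In steady fields, a derivative that may already be used in realizable laws can serve as a new measurement. This gives access to its own derivatives.

\medskip
\noindent{\bf Proof of Theorem~\ref{th.steady}:} Let $\mathcal A$ be a set of spatial multi-indices of orders at most $k$ that contains all those of orders $0$ and $1$. Put $w:=\big(t,(\partial^\alpha D)_{\alpha\in\mathcal A}\big)$. We call $\mathcal A$ \emph{accessible} if for every continuous $B$-valued function $F(w)$ and all $L\ge1$, $\ve>0$, some $C^\infty$ reactive controller ensures \eqref{real} in all steady $L$-regular fields, on all intervals $[t_0,t_1]\subset[-L,L]$ along which $\|\nabla D\|\ge1/L$.

The restriction of a law to a compact set $Q$ extends to a continuous $B$-valued function of all jets. So it suffices to show that the set of all multi-indices of orders at most $k$ is accessible. The set of those of orders at most $1$ is accessible by Theorem~\ref{th.dyn} with $Z=\{(p,0):p\ne0\}$, since every function on this $Z$ is monotone. We proceed by induction. Let $\mathcal A$ be accessible, and let $\alpha\in\mathcal A$ with $1\le|\alpha|<k$. We show that the set remains accessible when the indices of $\nabla\partial^\alpha D$ are added.

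Let $F$ be a continuous function of the enlarged list, and let $L,\ve$ be given. We introduce the auxiliary field
\[
\widetilde D:=D+\gamma\,\partial^\alpha D,\qquad\gamma:=\frac1{4\sqrt n\,L^2}.
\]
Wherever $\|\nabla D\|\ge1/(2L)$, its slope lies in the compact set
\[
P:=\{(p,0):1/(4L)\le\|p\|\le2\sqrt n\,L\},
\]
on which monotonicity is void. Since $\nabla\partial^\alpha D=(\nabla\widetilde D-\nabla D)/\gamma$, the law $F$ is a continuous function of $w$ and $\nabla\widetilde D$. Along any motion \eqref{model} on $[-L,L]$, both of these signals are bounded and Lipschitz, with constants that depend only on $L,n,k$.

We apply Lemma~\ref{lem.par} with $y=\widetilde D$ and accuracy $\ve/2$, and put $G(w):=H(t,\widetilde D,w)$. This is a globally Lipschitz function of $w$, because $t$ and $\widetilde D$ are linear functions of $w$. By construction, every solution of $\dot{\hat r}=G[w(t,\hat r)]$ satisfies \eqref{real} for $F$ with $\ve/2$, on any subinterval of $[-L,L]$ along which $\|\nabla D\|\ge1/(2L)$.

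Since $\mathcal A$ is accessible, some $C^\infty$ reactive controller realizes $G$ with any given accuracy $\ve'$. Let $r$ be one of its trajectories on $[t_0,t_1]\subset[-L,L]$, with $\|\nabla D\|\ge1/L$ along it. Let $\hat r$ be the above solution with $\hat r(t_0)=r(t_0)$. Gronwall's inequality gives $\|r-\hat r\|\le C\ve'$ on $[t_0,t_1]$, where $C$ depends on neither $\ve'$ nor the field. For small $\ve'$, we thus have $\|\nabla D\|\ge1/(2L)$ along $\hat r$. By the uniform continuity of $F$ on bounded sets, we may also ensure that the left-hand sides of \eqref{real} for $r$ and $\hat r$ differ by at most $\ve/2$. So $r$ satisfies \eqref{real} for $F$, which completes the induction. \epf

The last theorem needs only the explicit controller and the following consequence of Lemma~\ref{lem.comb}. Slopes with $p=0$ are allowed here.

\begin{lemma}\label{lem.var}
Let $K$ be given by \eqref{law} with $\mu\ge(N+1)L/\ve^2$, where $L>0$. On $[s,t]$, let $z(\cdot)$ be $L$-Lipschitz with $|z|\le M$, and let $y(\cdot)$ be $M$-Lipschitz with $\dot y\ge z[K(\cdot,y)]$ almost everywhere. Then
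\[
y(t)-y(s)\ge\int_s^t(\ov z-5\ve)\,dt'-\frac{N+1}{\mu}.
\]
\end{lemma}
\pf Split $[s,t]$ into at most $(t-s)L/\ve+1$ intervals of lengths at most $\ve/L$. Let $I$ be one of them, and let $z_0$ be the slope at its left end. Choose $i$ with $z_0[u_i]\ge\ov z_0-\ve$. On $I$, we have $\dot y\ge\ov z_0-2\ve$ at almost all times when $K=u_i$. Lemma~\ref{lem.comb}, applied to $\mu y(\cdot/\mu)$, bounds the increment of $y$ over $I$ from below by
\[
(\ov z_0-3\ve)|I|-\frac{N+1}\mu\ \ge\ \int_I(\ov z-4\ve)\,dt'-\frac{N+1}\mu .
\]
Summation over the intervals completes the proof. \epf

\noindent{\bf Proof of Theorem~\ref{th.univ}:} For $j\ge1$, let $K_j$ be the controller \eqref{law} with $M=L=2^j$, $\ve=2^{-j}$, and $\mu=(N+1)L/\ve^2$. Consider any $2^j$-Lipschitz signal $z$ on $[j,j+1]$ with $|z|\le2^j$. By Lemma~\ref{lem.var}, all solutions of $\dot y=z[K_j(t,y)]$ satisfy
\[
\int_j^{j+1}(\ov z-\dot y)\,dt\le6\cdot2^{-j}.
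\]
We mollify $K_j$ and multiply it by a smooth cutoff in $t$ supported in $(j,j+1)$. This gives a $C^\infty$ map $\widetilde K_j:\br^2\to B$ for which $\int_j^{j+1}\sup_y\|K_j-\widetilde K_j\|\,dt$ is as small as we wish. By Gronwall's inequality, it can be chosen so that the above bound holds for $\widetilde K_j$, and for all such signals, with $7$ in place of $6$. We put $K_\ast:=\sum_j\widetilde K_j$.

Since $\|r(t)\|\le\|r(0)\|+t$, the slope along a trajectory and its time derivative grow at most polynomially in $t$. So for all large $j$, the slope meets the above requirements on $[j,j+1]$, and this interval contributes at most $7\cdot2^{-j}$ to \eqref{loss}. The finitely many remaining intervals contribute a finite amount. \epf

\end{document}
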